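\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Bell}{Bell}

\title{Shortest Reverse Fa\`a di Bruno Formulas\\
for Cartesian Reverse Differential Categories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The reverse Fa\`a di Bruno Formula of Biggin and Lemay expands the $(n+1)$-th reverse derivative of a composite into a Bell number of summands: $1,2,5,15,52,\dots$. We ask whether any formula is shorter, and show that the answer depends on the semiring of scalars. Without subtraction, the Bell number is exactly optimal. Over a ring, exponentially many summands suffice, and $2^{n+o(n)}$ suffice if and only if the ring contains $\mathbb{Q}$. We also show that the number of forward derivatives in the formula cannot be reduced.
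\end{abstract}

\section{Introduction}

Automatic differentiation assembles the derivatives of a program from the derivatives of its parts. Cartesian reverse differential categories \cite{rdc} axiomatize the reverse mode of this process. Biggin and Lemay \cite{BL} defined these categories relative to a commutative semiring $k$, introduced their higher-order reverse derivatives, and proved, under a condition called the \textbf{stable rule}, a \textbf{reverse Fa\`a di Bruno Formula} for the $(n+1)$-th reverse derivative of $g\circ f$. They point out two features of it. It uses forward derivatives of $f$, and it has five summands at order three and fifteen at order four. In general it has $\Bell(n+1)$ summands, each requiring its own evaluation of a derivative of $g$, and this number grows faster than any exponential.

The objective of this paper is to decide whether these two features are forced. We define a \textbf{reverse rule} (Def \ref{def:rule}) to be any program built from $k$-linear combinations and calls to forward and reverse derivatives of $f$ and $g$. Its \textbf{length} is the number of calls to $g$. We show (Thm \ref{thm:main}) that the least length of a valid rule of order $n+1$ behaves in one of three ways.
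\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
scalars $k$ & lower bound & upper bound\\ \hline
not a ring & $\Bell(n+1)$ & $\Bell(n+1)$\\
a ring in which a prime $p$ is not invertible & $(2+p^{-2})^{n-1}/(2pn)$ & $(3+2\sqrt2)^n$\\
a $\mathbb{Q}$-algebra & $n2^{n-1}+1$ & $n^32^n$
\end{tabular}
\end{center}
So for $k=\mathbb{N}$, the original setting of \cite{rdc}, the reverse Fa\`a di Bruno Formula is as short as possible. Subtraction shortens it superexponentially, and division gives a further exponential saving. The counts five and fifteen are optimal over every $k$, while fifty-two is optimal over no ring (Cor \ref{cor:small}). The least number of calls to each derivative of $f$ is independent of $k$, and we find it exactly (Lemma \ref{lem:f}). The same three cases occur for the classical Fa\`a di Bruno Formula (Cor \ref{cor:forward}). We do not determine the exact base of the exponential in the second case, or the polynomial factor in the third.

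Our upper bounds adapt known techniques. These are the interpolation of mixed derivatives \cite{GUW,GLLZ}, M\"obius inversion as used in fast subset convolution \cite{BHKK}, and the ordering of blocks by their least elements \cite{Koivisto}. Hartmann \cite{Hartmann} also derives Fa\`a di Bruno formulas by M\"obius inversion, and Naumann \cite{Naumann} proves that optimizing the chain rule for a given computation is NP-complete. To the best of our knowledge, our lower bounds, and with them the dependence on $k$, are new. They rest on a reduction (Lemma \ref{lem:g}) from arbitrary rules to sums of products of linear forms. The case without subtraction is then a monotone argument in the tradition of Jerrum and Snir \cite{JS}. In characteristic $p$ we use a matrix of partial derivatives, following Nisan and Wigderson \cite{NW}, but compute its rank modulo $p$-th powers. This gives, over any field of characteristic $p$, a substitute for the fact used by Grigoriev and Karpinski \cite{GK} that a product of many independent linear forms over a fixed finite field vanishes at most points. For other complexity measures that depend on the characteristic, see \cite{KM,Orzel}.

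\medskip
\textbf{Conventions:} Throughout, $k$ is a commutative semiring with $0\neq1$, and $\mathbb{B}=\{0,1\}$ is the semiring with $1+1=1$. We write $[n]=\{1,\dots,n\}$. For $U\subseteq[n]$, we write $a_U$ for the list $(a_i)_{i\in U}$, $t^U$ for $\prod_{i\in U}t_i$, and $1_U$ for the indicator vector of $U$. An unordered partition into non-empty blocks is written $U=S_1|\dots|S_j$, and the empty set has one partition, with $j=0$. The number of partitions of $[n]$ is $\Bell(n)$, so that $\sum_{U\subseteq[n]}\Bell(|U|)=\Bell(n+1)$.

\section{Reverse Rules}

In this section, we recall the reverse Fa\`a di Bruno Formula and define the formulas with which it will be compared. For the axioms \textbf{[RD.1]} to \textbf{[RD.7]} of a Cartesian $k$-reverse differential category, we refer the reader to \cite[Sec 2]{BL}.

In such a category, a map $f:A\to B$ has a reverse derivative $\mathsf{R}[f]:A\times B\to A$ and a forward derivative $\mathsf{D}[f]:A\times A\to B$. Writing $\mathsf{R}_1$ and $\mathsf{D}_1$ for partial derivatives in the first argument, the \textbf{higher-order derivatives} are
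\[
\partial^{(0)}[f]=f,\quad \partial^{(j+1)}[f]=\mathsf{D}_1[\partial^{(j)}[f]],\qquad
\rho^{(1)}[f]=\mathsf{R}[f],\quad \rho^{(j+2)}[f]=\mathsf{R}_1[\rho^{(j+1)}[f]].
\]
We write their values as $\partial^{(j)}[f](u_0;u_1,\dots,u_j)$, of type $B$, and $\rho^{(j+1)}[f](u_0;w;u_1,\dots,u_j)$, of type $A$. Here $w$ has type $B$, while the \textbf{base point} $u_0$ and the \textbf{directions} $u_1,\dots,u_j$ have type $A$. The category is \textbf{stable} if $\mathsf{R}_1[\mathsf{D}[f]](a,u,w)=\mathsf{R}_1[\mathsf{R}[f]](a,w,u)$ for all $f$ \cite[Def 4.2]{BL}.

In a stable category, $\rho^{(j+1)}[f]$ is the partial reverse derivative at $0$ of $\partial^{(j+1)}[f]$ in its first direction \cite[Lemma 4.4]{BL}. Hence it is symmetric in $u_1,\dots,u_j$, as $\partial^{(j+1)}[f]$ is, and it is $k$-linear in $w$ by \textbf{[RD.2]}. By its definition and \textbf{[RD.2]}, it is also $k$-linear in $u_j$, and so in every direction.

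\begin{example}\label{ex:poly}
Let $k\to K$ be a homomorphism of commutative semirings. The category $\mathsf{POLY}_K$, whose maps $K^d\to K^e$ are tuples of polynomials, is a stable Cartesian $k$-reverse differential category \cite[Ex 4.3]{BL}. With $\partial_u=\sum_i u_i\,\partial/\partial x_i$ for a vector $u$, induction on $j$ gives
\begin{align*}
\partial^{(j)}[f](u_0;u_1,\dots,u_j)&=(\partial_{u_1}\cdots\partial_{u_j}f)(u_0),\\
\rho^{(j+1)}[f](u_0;w;u_1,\dots,u_j)&=\Big(\partial_{u_1}\cdots\partial_{u_j}\nabla\sum\nolimits_l w_lf_l\Big)(u_0).
\end{align*}
The same holds in the category $\mathsf{SMOOTH}$ of smooth maps between Euclidean spaces.
\end{example}

\begin{theorem}[{\cite[Thm 4.5]{BL}}]
In a stable Cartesian $k$-reverse differential category, let $f:A\to B$ and $g:B\to C$, and put $v_S=\partial^{(|S|)}[f](a_0;a_S)$. Then
\begin{multline}\label{eq:faa}
\rho^{(n+1)}[g\circ f](a_0;b;a_1,\dots,a_n)\\
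=\sum_{U\subseteq[n]}\ \sum_{U=S_1|\dots|S_j}
\rho^{(n-|U|+1)}[f]\Big(a_0;\ \rho^{(j+1)}[g]\big(f(a_0);b;v_{S_1},\dots,v_{S_j}\big);\ a_{[n]\setminus U}\Big).
\end{multline}
\end{theorem}

We have shifted the indices of the directions by one, so the set $\widehat{S_1}$ of \cite{BL} is our $[n]\setminus U$. The base point of $g$ is misprinted as $a_0$ in the statement there, and appears correctly in the example that follows it.

\begin{definition}\label{def:rule}
A \textbf{reverse rule} of order $n+1$ over $k$ is a finite list of lines, each of type $A$, $B$ or $C$. It starts with inputs $a_0,\dots,a_n$ of type $A$ and $b$ of type $C$. Every later line is either a $k$-linear combination, possibly empty, of earlier lines of the same type, or a \textbf{call}. A call applies one of $\partial^{(j)}[f]$, $\partial^{(j)}[g]$ (a forward call) or $\rho^{(j+1)}[f]$, $\rho^{(j+1)}[g]$ (a reverse call), for any $j\geq0$, to earlier lines of the appropriate types.

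The rule is \textbf{valid} if its last line equals $\rho^{(n+1)}[g\circ f](a_0;b;a_1,\dots,a_n)$ for all $f:A\to B$ and $g:B\to C$ in every stable Cartesian $k$-reverse differential category. Its \textbf{length} is its number of calls to $g$. We write $L_k(n)$ for the least length of a valid rule of order $n+1$.
\end{definition}

A rule may reuse results, nest calls, and move base points. Formula (\ref{eq:faa}) makes one call to $g$ per summand, so $L_k(n)\leq\Bell(n+1)$.

To look for shorter rules, take a variable $x_S$ for each non-empty $S\subseteq[n]$. For $U\subseteq[n]$, define the \textbf{partition polynomial}
\[
P_U=\sum_{U=S_1|\dots|S_j}x_{S_1}\cdots x_{S_j},
\]
and let $P_{U,j}$ be its part of degree $j$. Call a polynomial \textbf{split} if it is a product, possibly empty, of homogeneous linear forms.

\begin{lemma}\label{lem:span}
If all the $P_U$ lie in the $k$-span of $r$ split polynomials, then there is a valid rule of order $n+1$ and length $r$. For each $j$, it makes $\binom nj$ calls to $\partial^{(j)}[f]$ and $\binom nj$ calls to $\rho^{(j+1)}[f]$.
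\end{lemma}
\begin{proof}
By symmetry in the directions, there is a $k$-linear function $G$ on $k[x]$ with
\[
G(x_{S_1}\cdots x_{S_j})=\rho^{(j+1)}[g](f(a_0);b;v_{S_1},\dots,v_{S_j}).
\]
By multilinearity, $G(Q)$ for a split $Q$ is a single call to $g$, whose directions are linear combinations of the $v_S$. If $P_U=\sum_{i=1}^rc_{U,i}Q_i$ with the $Q_i$ split, then (\ref{eq:faa}) equals
\[
\sum_{U\subseteq[n]}\rho^{(n-|U|+1)}[f]\Big(a_0;\ \sum_{i=1}^r c_{U,i}\,G(Q_i);\ a_{[n]\setminus U}\Big).
\]
So we compute $f(a_0)$ and the $v_S$, then the $G(Q_i)$, and then this sum.
\end{proof}

\section{Subtraction and Division}

In this section, $k$ is a ring, and we use Lemma \ref{lem:span} to build short rules. We begin with the first saving that subtraction provides.

\begin{example}\label{ex:fifty}
Abbreviating $x_{\{1,2\}}$ to $x_{12}$ and so on, we have
\begin{multline*}
x_1x_{23}+x_2x_{13}+x_3x_{12}=(x_1+x_2+x_3)(x_{12}+x_{13}+x_{23})\\
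-(x_1+x_2)x_{12}-(x_1+x_3)x_{13}-(x_2+x_3)x_{23}.
\end{multline*}
Each subtracted product depends only on a pair, so it can be shared between triples. Thus the $3\binom n3$ monomials of the $P_{U,2}$ with $|U|=3$ can be replaced by $\binom n3+\binom n2$ split polynomials. This is a strict saving for every $n\geq4$. For instance, $L_k(4)\leq50$.
\end{example}

In general, we use M\"obius inversion. If $H(t_1,\dots,t_n)$ is homogeneous of degree $|U|$, then its coefficient of $t^U$ is
\begin{equation}\label{eq:mob}
\sum_{T\subseteq U}(-1)^{|U\setminus T|}H(1_T).
\end{equation}
Indeed, this sum retains exactly the monomials with support $U$, and the only one of degree $|U|$ is $t^U$.

\begin{lemma}\label{lem:upper}
Let $k$ be a ring and $n\geq1$.
\begin{enumerate}[(i)]
\item If $k$ is a $\mathbb{Q}$-algebra, then $L_k(n)\leq n^32^n$.
\item If $d\geq1$ and $d!$ is invertible in $k$, then $L_k(n)\leq2^n\exp\big(\pi\sqrt{2n\lceil n/d\rceil/3}\big)$.
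\item In all cases, $L_k(n)\leq(3+2\sqrt2)^n$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), put $X(t)=\sum_Sx_St^S$. For $1\leq j\leq n$, the coefficient of $t^U$ in $X(t)^j/j!$ is $P_{U,j}$. By (\ref{eq:mob}), this is a linear combination of the coefficients of $\varepsilon^{|U|}$ in the polynomials $X(\varepsilon1_T)^j$ with $T\neq\emptyset$. These have degree at most $n^2$ in $\varepsilon$ and no constant term, so their coefficients are rational combinations of their values at $\varepsilon=1,\dots,n^2$. Each such value is split. Including $P_\emptyset=1$, we use at most $n^3(2^n-1)+1$ split polynomials.

For (ii), cut $[n]$ into $s=\lceil n/d\rceil$ intervals $I_1,\dots,I_s$ of size at most $d$. Let $X_{i,m}(t)$ be the sum of the $x_St^S$ with $\min S\in I_i$ and $|S|=m$. A \emph{type} is a family of natural numbers $\nu=(\nu_{i,m})$ such that $\sum_m\nu_{i,m}\leq d$ for each $i$, and $|\nu|:=\sum_{i,m} m\,\nu_{i,m}\leq n$. A partition of $U$ has a type with $|\nu|=|U|$, where $\nu_{i,m}$ counts its blocks of size $m$ with least element in $I_i$. The polynomial
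\[
H_\nu(t)=\prod_{i,m}\frac{X_{i,m}(t)^{\nu_{i,m}}}{\nu_{i,m}!}
\]
is homogeneous of degree $|\nu|$ in $t$, and its coefficient of $t^U$ is the sum of the monomials of $P_U$ of type $\nu$. By (\ref{eq:mob}), all the $P_U$ lie in the span of the $H_\nu(1_T)$, which are scalar multiples of split polynomials. There are $2^n$ sets $T$. For any $\tau>0$, the number of types is at most
\[
e^{\tau n}\prod_{m\geq1}(1-e^{-\tau m})^{-s}
=\exp\Big(\tau n+s\sum_{l\geq1}\frac1{l(e^{l\tau}-1)}\Big)
\leq\exp\Big(\tau n+\frac{s\pi^2}{6\tau}\Big).
\]
Taking $\tau=\pi\sqrt{s/(6n)}$ gives the bound.

For (iii), take $d=1$ and count again. A type now consists of a set $J\subseteq[n]$ of some size $j$, together with $j$ positive integers whose sum is at most $n$. There are $\binom nj^2$ of these. Moreover, $H_\nu(1_T)=0$ unless $J\subseteq T$. So we need at most
\[
\sum_j\binom nj^22^{n-j}\leq\Big(\sum_j\binom nj\sqrt2^{\,n-j}\Big)^2=(3+2\sqrt2)^n
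\]
split polynomials.
\end{proof}

\section{Testing Rules on Polynomials}\label{sec:test}

In this section, we prove a converse to Lemma \ref{lem:span} after a change of scalars $k\to F$. When $k$ is a ring, $F$ will be a residue field. Otherwise we use the following well-known fact.

\begin{lemma}\label{lem:bool}
If $k$ is not a ring, there is a homomorphism $k\to\mathbb{B}$.
\end{lemma}
\begin{proof}
Call an ideal $I$ closed if $a+c\in I$ implies $a\in I$. The elements with an additive inverse form a closed ideal omitting $1$. By Zorn's lemma, there is a maximal closed ideal $I$ omitting $1$. For $a\notin I$, the summands of elements of $I+ka$ form a larger closed ideal, so $1+c\in I+ka$ for some $c$. Suppose that $a,a'\notin I$ and $aa'\in I$. Multiplying the two relations gives $(1+c)(1+c')\in I$, and so $1\in I$, a contradiction. Hence the function sending $I$ to $0$ and its complement to $1$ is a homomorphism.
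\end{proof}

From now on, fix a homomorphism $k\to F$, where $F$ is a field or $\mathbb{B}$.

\begin{definition}
A \textbf{probe} of order $j$ is a linear functional on $F[y_1,\dots,y_d]$ of the form $h\mapsto\partial^{(j)}[h](u_0;u_1,\dots,u_j)$ with all $u_i\in F^d$. It is \textbf{centred} if $u_0=0$.
\end{definition}

We first show that moving the base point does not help.

\begin{lemma}\label{lem:centre}
Let $\lambda_1,\dots,\lambda_r$ be probes, and let $\beta$ be a linear functional that vanishes on monomials of degree greater than $n$. Suppose that for every $\Delta\geq n$, $\beta$ agrees in degrees at most $\Delta$ with a linear combination of the $\lambda_i$. Then for each $j\leq n$, $\beta$ agrees on forms of degree $j$ with a linear combination of the centred $\lambda_i$ of order $j$.
\end{lemma}
\begin{proof}
Choose $e$ larger than $n$ and all the orders. A centred probe vanishes on forms whose degree is not its order, so we only need to remove the probes that are not centred.

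Suppose $F$ is a field. For each such probe, choose a coordinate $y_l$ in which its base point has a value $c\neq0$, and let $\chi$ be the product of the resulting polynomials $(1-(y_l/c)^e)^e$. Let $h$ be a form of degree $j$. By the Leibniz rule, the probes that are not centred vanish on $\chi h$. All monomials of $\chi h-h$ have degree at least $e$, so $\beta$ and the centred probes take the same values on $\chi h$ as on $h$. Now apply the hypothesis with $\Delta=n+\deg\chi$.

Suppose $F=\mathbb{B}$, and take $\Delta=e$. A probe with a zero direction is zero. Any other probe that is not centred takes the value $1$ on a monomial of degree $e$: choose a variable from the support of each direction, and pad with a variable from the support of the base point. Sums in $\mathbb{B}$ do not cancel, so this probe cannot occur in $\beta$.
\end{proof}

We will run a rule on maps that contain a generic infinitesimal polynomial. For $\Delta\geq n$, let $M$ be the free $F$-module on symbols $\gamma_\alpha$, one for each monomial $y^\alpha$ of degree at most $\Delta$. Make $K=F\oplus M$ a commutative semiring by declaring $M\cdot M=0$, and put
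\[
h=\sum_\alpha\gamma_\alpha y^\alpha\in K[y].
\]
For every submodule $N\subseteq M$, the set $F\oplus N$ is a subsemiring of $K$ and $N$ is an ideal. Since $M\cdot M=0$, for vectors $u_i$ over $K$ we have
\[
\partial^{(j)}[h](u_0;u_1,\dots,u_j)=\lambda(h):=\sum_\alpha\lambda(y^\alpha)\gamma_\alpha,
\]
where $\lambda$ is the probe given by the images of the $u_i$ under the projection $K\to F$. This projection turns a run of the rule into the run with $h=0$, so the probes that arise do not depend on $\Delta$. Finally, if $\beta(h)$ lies in the span of the $\lambda_i(h)$, then comparing coefficients of the $\gamma_\alpha$ gives the hypothesis of Lemma \ref{lem:centre} for this $\Delta$.

The tests in this section all take place in $\mathsf{POLY}_K$. We let $C=K$, and let $A$ have coordinates $t_i$ for $i\in[n]$ and $s_U$ for $U\subseteq[n]$. The inputs are $a_0=0$, $b=1$, and the unit vectors $a_i$ along the $t_i$. Each test has
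\[
g\circ f=\sum_Us_U\,t^{[n]\setminus U}H(t)
\]
for some polynomial $H$. By Example \ref{ex:poly}, the $s_U$-coordinate of the last line of a valid rule is then the coefficient of $t^U$ in $H$.

Let $\Lambda_F$ be the quotient of $F[x]$ by all the $x_S^p$ if $F$ is a field of characteristic $p>0$, and let $\Lambda_F=F[x]$ otherwise.

\begin{lemma}\label{lem:g}
There are numbers $r_0,\dots,r_n$ with $\sum_jr_j\leq L_k(n)$ such that, for each $j$, all the $P_{U,j}$ lie in the span in $\Lambda_F$ of $r_j$ products of $j$ linear forms.
\end{lemma}
\begin{proof}
Let $B$ have coordinates $y_S$, for non-empty $S\subseteq[n]$, and $z$. Run a shortest valid rule on
\[
f(t,s)=\Big((t^S)_S,\ \sum_Us_Ut^{[n]\setminus U}\Big),\qquad g(y,z)=z\,h(y).
\]
Each reverse call to $g$ determines a probe $\lambda$, through the $y$-coordinates of its base point and directions. Let $N\subseteq M$ be the span of the resulting $\lambda(h)$. We claim that all coordinates of all lines lie in $F\oplus N$, and that all $s$- and $z$-coordinates lie in $N$.

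We use induction on the lines. Inputs and linear combinations are clear. A call to $f$ has coordinates in $F\oplus N$, since $f$ has coefficients in $F$. In a forward call to $f$, every term of the $z$-coordinate has an $s$-coordinate of an argument as a factor. In a reverse call to $f$, the $s$-coordinates are multiples of the $z$-coordinate of the argument $w$. In a call to $g$, every term has a coefficient in $M$, so the terms containing a $z$-coordinate of an argument vanish. Thus a forward call to $g$ returns $0$, and a reverse call returns $y=0$ and $z=w\lambda(h)\in N$. This proves the claim.

Here $H(t)=h((t^S)_S)$. Its coefficient of $t^U$ is $\beta_U(h)$, where $\beta_U$ adds up the coefficients of $y_{S_1}\cdots y_{S_j}$ over all partitions $U=S_1|\dots|S_j$. By the claim, $\beta_U(h)\in N$. So Lemma \ref{lem:centre} expresses the degree $j$ part of $\beta_U$ in terms of the centred probes of order $j$. Let $r_j$ be their number.

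To finish, send $Q\in F[x]$ to the functional that applies $Q(\partial/\partial y)$ and evaluates at $0$. This sends $x^\alpha$ to $\alpha!$ times the coefficient of $y^\alpha$, so it is well defined and injective on $\Lambda_F$. It sends $P_U$ to $\beta_U$, and every centred probe of order $j$ is the image of a product of $j$ linear forms.
\end{proof}

The same method shows that the calls to $f$ in Lemma \ref{lem:span} are exactly optimal. In particular, every valid rule needs $2^n-1$ forward derivatives of $f$ of positive order, however many reverse derivatives it uses.

\begin{lemma}\label{lem:f}
For $0\leq j\leq n$, every valid rule of order $n+1$ makes at least $\binom nj$ calls to $\partial^{(j)}[f]$ and at least $\binom nj$ calls to $\rho^{(j+1)}[f]$.
\end{lemma}
\begin{proof}
Now let $h$ be the generic polynomial in the variables $t$. We use two tests, both with $H=h$. In each, we show by induction that all coordinates lie in $F\oplus N$ and that the $s$-coordinates lie in $N$, for a suitable $N$.

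For forward calls, take $f(t,s)=\big(h(t),\sum_Us_Ut^{[n]\setminus U}\big)$ and $g(y,z)=yz$. Let $N$ be spanned by the values $\lambda(h)$ of the probes given by the $t$-coordinates of the forward calls to $f$. Add to the induction hypothesis that lines of type $B$ have both coordinates in $N$. A forward call to $f$ returns $y=\lambda(h)$, and each term of its $z$-coordinate has an $s$-coordinate as a factor. In a reverse call to $f$, the terms involving $w_yh$ vanish and the others are multiples of $w_z\in N$. Calls to $g$ have coordinates in $F\oplus N$, and each term of a reverse call to $g$ has a $y$- or $z$-coordinate as a factor. So the induction goes through.

For reverse calls, take $f(t,s)=\big((t^{[n]\setminus U})_U,(s_Uh(t))_U\big)$ and $g(y,z)=\sum_Uy_Uz_U$. Define $N$ in the same way from the reverse calls to $f$. The $s_U$-coordinate of such a call is $w_{z_U}\lambda(h)\in N$. In any call, every other term involving $h$ has an $s$-coordinate as a factor and vanishes. The remaining terms have coefficients in $F$, so the induction again goes through.

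In both tests, the coefficient of $t^U$ in $h$ lies in $N$. By Lemma \ref{lem:centre}, the centred probes of order $j$ span the $\binom nj$ functionals ``coefficient of $t^U$'' with $|U|=j$. Over a field, these functionals are independent. Over $\mathbb{B}$, each is non-zero on just one monomial, and so must itself be one of the probes. Either way, there are at least $\binom nj$ probes of order $j$.
\end{proof}

\section{Positive Characteristic}

In this section, $F$ is a field of characteristic $p>0$, and we put $q=p/(p-1)$. Modulo $p$-th powers, multiplication by a split polynomial has a rank that decays exponentially with the degree. We compare this with the rank of a matrix of derivatives of the partition polynomials. Let $E=F[x_1,\dots,x_m]/(x_1^p,\dots,x_m^p)$, which has dimension $p^m$. All ranks are taken over $F$.

\begin{lemma}\label{lem:product}
For $i\leq m$, multiplication on $E$ by a product of $i$ linear forms has rank at most $q^{-i}p^m$.
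\end{lemma}
\begin{proof}
We may assume that $F$ is algebraically closed. The ideal $(x_1^p,\dots,x_m^p)$ contains the $p$-th power of every linear form, so it is invariant under linear changes of variables. If the forms are independent, we may therefore take them to be $x_1,\dots,x_i$, and the rank is $(p-1)^ip^{m-i}$. Independent tuples are Zariski dense among all tuples of forms, and an upper bound on the rank is a closed condition.
\end{proof}

Let $W_{d,i}$ be the operator, on the vector space with basis the subsets of $[d]$, that sends $S$ to the sum of all $U\supseteq S$ with $|U\setminus S|=i$. Its exact rank follows from work of Wilson \cite{Wilson}, but an estimate will be enough.

\begin{lemma}\label{lem:inclusion}
We have $\displaystyle\sum_{i=0}^dq^i\rank W_{d,i}\geq\frac1{2p}(q+q^{-1})^d$.
\end{lemma}
\begin{proof}
Let $0\leq c\leq d/2$. Restrict $W_{d,d-2c}$ to the $c$-subsets, and replace each resulting set by its complement. We obtain the operator that sends $S$ to the sum of the $c$-subsets disjoint from $S$. Write subsets as monomials $z^S$. For $c$ disjoint pairs $\{u_l,u_l'\}\subseteq[d]$, this operator sends $\prod_l(z_{u_l}-z_{u'_l})$ to
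\[
\sum_{|T|=c}\ \prod_l\big(1_T(u'_l)-1_T(u_l)\big)\,z^T=(-1)^c\prod_l(z_{u_l}-z_{u'_l}),
\]
since only the sets $T$ with exactly one element from each pair contribute. These products span the Specht module of shape $(d-c,c)$. Over any field, its dimension is the number of standard tableaux of that shape \cite[Thm 8.4]{James}, which is $\binom dc-\binom d{c-1}$. So the sum in the statement is at least
\[
\sum_{c\leq d/2}q^{d-2c}\left(\binom dc-\binom d{c-1}\right)
\geq(1-q^{-2})\sum_{c\leq d/2}q^{d-2c}\binom dc
\geq\frac{1-q^{-2}}2\,(q+q^{-1})^d.
\]
Finally, $1-q^{-2}=(2p-1)/p^2\geq1/p$.
\end{proof}

\begin{lemma}\label{lem:charp}
Let $n\geq1$. Suppose that for each $j$, all the $P_{U,j}$ lie in the span in $\Lambda_F$ of $r_j$ products of $j$ linear forms. Then
\[
\sum_jr_j\geq\frac{(2+p^{-2})^{n-1}}{2pn}.
\]
\end{lemma}
\begin{proof}
Put $m=n-1$. Let $\theta:\Lambda_F\to E$ send $x_{\{l\}}$ to $x_l$ for $l\in[m]$, and all other variables to $0$. Partial derivatives are well defined on $\Lambda_F$, because they kill $p$-th powers. For $0\leq i\leq m$, define a matrix $\Gamma_i$ over $E$, with rows and columns indexed by the subsets of $[m]$, by
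\[
(\Gamma_i)_{U,S}=\theta\left(\frac{\partial P_{U\cup\{n\},\,i+1}}{\partial x_{S\cup\{n\}}}\right)
=\begin{cases}x^{U\setminus S}&\text{if $S\subseteq U$ and $|U\setminus S|=i$,}\\0&\text{otherwise.}\end{cases}
\]
The second equality holds because the derivative is $P_{U\setminus S,\,i}$ if $S\subseteq U$ and is zero otherwise. We regard $\Gamma_i$ as an $F$-linear operator on $E^{2^m}$, and bound its rank from both sides.

For the upper bound, expand the $P_{U\cup\{n\},i+1}$ in the $r_{i+1}$ given products and apply the Leibniz rule. This writes $\Gamma_i$ as a sum of $(i+1)r_{i+1}$ matrices of the form $(c_Uc'_SQ)_{U,S}$, where $c_U,c'_S\in F$ and $Q$ is a product of $i$ linear forms. Each of these factors through multiplication by $Q$ on $E$. So Lemma \ref{lem:product} gives
\begin{equation}\label{eq:above}
\sum_{i=0}^mq^i\rank\Gamma_i\leq n\,p^m\sum_jr_j.
\end{equation}

For the lower bound, use the basis of $E^{2^m}$ given by the pairs $(x^\alpha,S)$ with $\alpha\in\{0,\dots,p-1\}^m$. The operator $\Gamma_i$ adds $i$ new elements to $S$ in all possible ways, and raises the corresponding exponents by one. Hence it preserves $\delta=\alpha-1_S\in\{-1,\dots,p-1\}^m$, and splits into one block for each $\delta$. Within a block, $\delta_l=-1$ forces $l\in S$, and $\delta_l=p-1$ forces $l\notin S$, while the other $p-1$ values of $\delta_l$ leave $l$ free. A block with $d$ free positions is a copy of $W_{d,i}$, and there are $\binom md(p-1)^d2^{m-d}$ such blocks. By Lemma \ref{lem:inclusion}, we compute:
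\begin{equation}\label{eq:below}
\sum_{i=0}^mq^i\rank\Gamma_i\geq\frac1{2p}\big(2+(p-1)(q+q^{-1})\big)^m=\frac1{2p}\Big(2p+\frac1p\Big)^m.
\end{equation}
Comparing (\ref{eq:above}) with (\ref{eq:below}) gives the result.
\end{proof}

\section{Shortest Reverse Fa\`a di Bruno Formulas}

We can now put the bounds together. A ring in which every prime is invertible is a $\mathbb{Q}$-algebra, so the three cases below cover every $k$.

\begin{theorem}\label{thm:main}
Let $n\geq1$.
\begin{enumerate}[(i)]
\item If $k$ is not a ring, then $L_k(n)=\Bell(n+1)$.
\item If $k$ is a ring and $p$ is the least prime that is not invertible in $k$, then
\[
\frac{(2+p^{-2})^{n-1}}{2pn}\leq L_k(n)\leq
\min\left\{(3+2\sqrt2)^n,\ 2^n\exp\left(\pi\sqrt{\tfrac{2n}3\big\lceil\tfrac n{p-1}\big\rceil}\right)\right\}.
\]
\item If $k$ is a $\mathbb{Q}$-algebra, then $n2^{n-1}+1\leq L_k(n)\leq n^32^n$.
\end{enumerate}
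In particular, $L_k(n)=2^{O(n)}$ if and only if $k$ is a ring, and $L_k(n)=2^{n+o(n)}$ if and only if $k$ is a $\mathbb{Q}$-algebra.
\end{theorem}
\begin{proof}
The upper bounds are (\ref{eq:faa}) and Lemma \ref{lem:upper}, with $d=p-1$ in case (ii). For the lower bounds, we apply Lemma \ref{lem:g}.

For (i), take $F=\mathbb{B}$, using Lemma \ref{lem:bool}. Let $\ell_1\cdots\ell_j$ be a non-zero product that is used in the sum for $P_{U,j}$. There is no cancellation, so every choice of one variable $x_{S_i}$ from each $\ell_i$ gives a partition of $U$. Any $j-1$ blocks of such a partition determine the remaining one. Hence each $\ell_i$ is a single variable, and the product is a single monomial. The $P_U$ have $\Bell(n+1)$ distinct monomials in total, so that many products are needed.

For (ii), let $F$ be the quotient of $k$ by a maximal ideal containing $p$, and apply Lemma \ref{lem:charp}.

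For (iii), let $F$ be any residue field of $k$. The non-zero $P_{U,j}$ are sums of disjoint sets of square-free monomials, so they are linearly independent in $\Lambda_F$. There are $1+\sum_U|U|=n2^{n-1}+1$ of them. This last argument applies to every ring $k$.
\end{proof}

The bases of the lower bound and of the second upper bound in (ii) both tend to $2$ as $p$ grows, so no lower bound of the form $(2+\varepsilon)^n$ holds for all $p$. The theorem also has a purely analytic reading.

\begin{example}
Let $k$ be a subsemiring of $\mathbb{R}$, and suppose that a rule over $k$ is only known to hold in $\mathsf{SMOOTH}$. For polynomial maps $f$ and $g$ of given degrees, the two sides of the rule are polynomials over $k$ in the inputs and the coefficients of $f$ and $g$. They agree at all real values, so they are equal. Hence the rule holds in every $\mathsf{POLY}_K$ of Example \ref{ex:poly}, which is all that our lower bounds use. So for smooth functions, and up to polynomial factors, the least length is $2^n$ with rational coefficients, and lies between $2.25^n$ and $5.83^n$ with integer coefficients. With non-negative real coefficients it is exactly $\Bell(n+1)$.
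\end{example}

We can treat the classical formula in the same way. Define a \textbf{forward rule} of order $n+1$ as in Definition \ref{def:rule}, but with inputs $a_0,\dots,a_{n+1}$ only, and with last line $\partial^{(n+1)}[g\circ f](a_0;a_1,\dots,a_{n+1})$.

\begin{corollary}\label{cor:forward}
If $k$ is not a ring, the least length of a valid forward rule of order $n+1$ is $\Bell(n+1)$. If $k$ is a ring, it satisfies the lower bounds of Theorem \ref{thm:main} divided by $n+1$, and the upper bounds with $n+1$ in place of $n$.
\end{corollary}
\begin{proof}
The forward Fa\`a di Bruno Formula \cite[Lemma 3.4]{GL} is obtained from $P_{[n+1]}$ by replacing $x_{S_1}\cdots x_{S_j}$ with $\partial^{(j)}[g](f(a_0);v_{S_1},\dots,v_{S_j})$. So, as in Lemma \ref{lem:span}, the monomials of $P_{[n+1]}$ and the spanning families from Lemma \ref{lem:upper} give the upper bounds.

Conversely, run a valid forward rule on $f(t)=(t^S)_{\emptyset\neq S\subseteq[n+1]}$ and $g=h$, at $a_0=0$ and the unit vectors. Its last line has type $C$, so it is a linear combination of forward calls to $g$, each of which is a value $\lambda(h)$. As in Lemma \ref{lem:g}, each $P_{[n+1],j}$ then lies in the span in $\Lambda_F$ of $r_j$ products of $j$ linear forms, where $\sum_jr_j$ is at most the length. Over $\mathbb{B}$, each product used is a monomial as before. Over a field, differentiate with respect to $x_{[n+1]\setminus U}$ for each $U\subseteq[n]$, and then set $x_S=0$ whenever $n+1\in S$. By the Leibniz rule, the $P_{U,j}$ lie in the span of $(j+1)r_{j+1}$ products of $j$ linear forms. The lower bound arguments of Theorem \ref{thm:main} now apply.
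\end{proof}

We finish by returning to the low orders listed at the end of \cite{BL}.

\begin{corollary}\label{cor:small}
The reverse Fa\`a di Bruno Formula of order $n+1$ is a shortest valid rule over $k$ if and only if $n\leq3$ or $k$ is not a ring.
\end{corollary}
\begin{proof}
By Theorem \ref{thm:main}(i) and Example \ref{ex:fifty}, it remains to treat $n\leq3$ over a ring. Let $F$ be a residue field. For $n=0,1,2$, the bound $n2^{n-1}+1$ gives $1,2,5$. For $n=3$, linear independence gives $r_0\geq1$, $r_1\geq7$ and $r_3\geq1$, so we need $r_2\geq6$.

Set $x_{123}=0$. We have $r_2$ products of two linear forms in six variables, whose span contains $x_1x_2$, $x_1x_3$, $x_2x_3$ and $P=x_1x_{23}+x_2x_{13}+x_3x_{12}$. Let $V$ be the span of $x_1,x_2,x_3$. Choose a maximal family $\ell_1,\dots,\ell_e$ of factors that come from distinct products and are linearly independent modulo $V$. Then $e\leq3$.

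Suppose $e\leq2$. By maximality, both factors of every other product lie in the span of $V$ and the $\ell_i$. So $P-Q=\sum_{i\leq e}\ell_i\ell_i'$ for some linear forms $\ell'_i$ and some quadratic form $Q$ in $x_1,x_2,x_3$. The matrix of second partial derivatives of the right side has rank at most $4$. That of the left side has block form $\left(\begin{smallmatrix}*&I\\I&0\end{smallmatrix}\right)$ and rank $6$, a contradiction.

So $e=3$. The projection onto $V$ along the span of the $\ell_i$ is a linear substitution, and it preserves the ideal defining $\Lambda_F$. It kills three of the products and fixes the independent elements $x_1x_2$, $x_1x_3$, $x_2x_3$. Hence there are at least three further products, and $L_k(3)=15$.
\end{proof}

\end{document}
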